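# Optimal Regret and Competitive Ratios for the Stochastic Improving Multi-Armed Bandits Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the improving multi-armed bandits problem, the mean reward of each of $k$ arms grows, with diminishing returns, in the number of times that arm is pulled. Optimal regret is known only for special shapes of reward curve. Optimal competitive ratios are known only when rewards are observed exactly or with bounded multiplicative error. We characterize both quantities under sub-Gaussian noise, up to universal constants, for every number of arms, horizon and noise level.

First, we give a formula for the minimax regret of *every convex class* of reward curves. It yields a necessary and sufficient condition for sublinear regret, which in the noiseless model also holds for non-convex classes. Second, we show that two inequalities determine which competitive ratios, as a function of the best arm's curve, can be achieved simultaneously. A single family of algorithms achieves all of them. In particular, we obtain the optimal noisy ratio for every strength of concavity. We also show that ignorance of the best curve costs only a constant factor when the signal is strong, and a factor of $\Theta(\log k)$ in general.

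## 1 Introduction

A model that is trained for longer, or a technology that receives more investment, usually gets better. Choosing among such options is difficult because early performance is an imperfect guide to later performance, and because effort spent on an abandoned option is lost. The *improving multi-armed bandits* (IMAB) problem of [HKR16] isolates this difficulty. Each of $k$ arms has a nondecreasing, concave reward curve, and the learner has $T$ pulls.

Two lines of work have developed. The first allows arbitrary curves, for which regret is linear, and studies the competitive ratio. The optimal randomized ratio is of order $\sqrt k$ [BR25]. It improves to $k^{\beta/(1+\beta)}$ under a concavity condition of strength $\beta$ [BGRS25], and these ratios can be obtained without prior knowledge [Li26]. The second line restricts the curves and studies regret, often with stochastic rewards [Met+22, FMT24, AM25]. Each restriction has needed its own algorithm and lower bound, and the bounds seldom match.

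Blum, Garicano, Ravichandran and Sharma [BGRS25] pose two questions that span these lines. Exactly when is sublinear regret possible? And what becomes of the competitive guarantees when rewards are stochastic? We answer both.

For regret, we show that two properties of a class of curves matter. One is how well the first $n$ pulls of an arm forecast its total reward. The other is how much reward is sunk in bringing an arm up to $n$ pulls. For competitive ratios, two properties of the best arm matter. One is how long it takes to separate from arms that imitate it. The other is how long it takes to rise above the noise.

### 1.1 Our Contributions

1. **Minimax regret of every convex class** (Section 3). We define an explicit complexity $M(\mathcal F)$ and prove that
$$M(\mathcal F)/144\ \le\ \mathrm{Reg}(\mathcal F)\ \le\ 51\,M(\mathcal F).$$
This removes the logarithmic gap for linear curves in [AM25]. It also gives tight rates for polynomial curves, power-law learning curves and curves with decaying increments.

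2. **A necessary and sufficient condition for sublinear regret** (Section 3.3). The condition covers all bounded convex classes under noise and all bounded classes without noise. The number of arms may grow with the horizon.

3. **All achievable competitive ratios** (Section 4). We characterize the guarantees that can be achieved as a function of the best arm's curve. Our algorithm family is complete: every such guarantee of any algorithm is matched, up to a constant, by a member of the family. For concavity strength $\beta$, final reward at least $m$ and noise level $\sigma$, the optimal ratio is
$$\Theta\Big(\min\Big\{k,\ \ k^{\frac{\beta}{1+\beta}}+\frac kT+k\Big(\frac{\sigma^2}{m^2T}\Big)^{\frac1{1+2\beta}}\Big\}\Big).\tag{1}$$

**Related Work.** The closest results are those of Amichay and Mansour [AM25], who obtain regret $\tilde\Theta(k^{3/5}T^{4/5})$ for linear curves, and of Li [Li26], who settles adaptation to scale and concavity without noise and under adversarial multiplicative noise. Our regret algorithm uses Donoho's affine estimators [Don94]. Our competitive algorithm builds on Li's idea of weighting reward increments by random priorities. Appendix A gives further comparisons and credits.

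## 2 Preliminaries

Fix $k,T\ge2$ and $\sigma\ge0$, all known to the algorithm. Logarithms are natural unless a base is shown.

**Definition 2.1.** A *curve* is a nondecreasing function $f$ on $\{0,\dots,T\}$ with $f(0)=0$ and nonincreasing increments. An *instance* consists of curves $f_1,\dots,f_k$. The $t$-th pull of arm $i$ returns $Y_i(t)=f_i(t)+\xi_{i,t}$. The noise variables are independent and satisfy $\mathbb E e^{x\xi_{i,t}}\le e^{\sigma^2x^2/2}$ for all real $x$.

Our upper bounds hold for all such noise, and our lower bounds use $N(0,\sigma^2)$ noise. The case $\sigma=0$ is the model of [BR25, BGRS25].

Write $F(n)=\sum_{t=1}^nf(t)$ and $\mu(f)=F(T)/T$. A *best arm* is one that maximizes $\mu(f_i)$. Let $\mu^*$ be this maximum and let $\Delta_i=\mu^*-\mu(f_i)$. Concavity gives $f(t)\ge(t/u)f(u)$ for $t\le u$. Together with monotonicity, this yields
$$\frac{n^2}{2T}f(T)\le F(n)\le n\mu(f).\tag{2}$$
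If arm $i$ is pulled $N_i$ times in total, set $\mathrm{ALG}=\sum_iF_i(N_i)$. Its expectation is the expected total reward. By (2), $\mathrm{ALG}\le\mathrm{OPT}:=T\mu^*$.

**Definition 2.2.** A *class* $\mathcal F$ is a nonempty set of curves. We call it a *convex class* if it is convex and compact. Its *minimax regret* $\mathrm{Reg}(\mathcal F)$ is the infimum over algorithms of the supremum of $\mathrm{OPT}-\mathbb E[\mathrm{ALG}]$ over instances whose curves all lie in $\mathcal F$. The *competitive ratio* of an algorithm on a set of instances is the supremum of $\mathrm{OPT}/\mathbb E[\mathrm{ALG}]$ over that set.

We regard the table $(Y_i(t))$ as drawn in advance. The following fact holds because the decision to make the $n$-th pull of an arm precedes the observation of its outcome.

**Fact 2.3.** The event $\{N_i\ge n\}$ is determined by the algorithm's coins, the rows of the other arms, and $Y_i(1),\dots,Y_i(n-1)$.

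## 3 Characterizing the Optimal Regret

In this section, we determine the minimax regret of every convex class. Bounds on values, bounds on increments, lower envelopes and linear parametrizations all define convex constraints. We begin with the two quantities that govern the answer.

**Definition 3.1 (Forecast modulus and sunk cost).** For $n\in[T]$ and $\rho\ge0$, let
$$\omega_n(\rho)=\sup\Big\{\mu(g)-\mu(f):\ f,g\in\mathcal F,\ \sum_{t=1}^{n-1}(g(t)-f(t))^2\le\rho^2\Big\}.$$
Let $S_f(n)=\sum_{t=1}^n(f(T)-f(t))$ and $S(n)=\sup_{f\in\mathcal F}S_f(n)$, with $S(0)=0$.

**Definition 3.2 (Complexity of a class).** Let
$$M(\mathcal F)=\sup_{n,j,\delta}\ \min\Big\{\delta T\omega,\ \ j\big(n\omega+S(n)\big)\Big\},\qquad\text{where }\ \omega=\omega_n\Big(\sigma\sqrt{\log\tfrac{ek}{j\delta}}\Big).$$
The supremum is over $n\in[T]$, real $j\in[1,k]$ and $\delta\in(0,1]$.

The formula describes a dilemma. Suppose that $n-1$ pulls leave an arm's value uncertain by $\omega$. The learner can push about $j$ arms to $n$ pulls and pay $n\omega+S(n)$ for each. Otherwise it overlooks a better arm with probability about $\delta$ and pays $\delta T\omega$.

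For example, linear curves with $\sigma=1$ have $S(n)\asymp n$ and $\omega_n(1)\asymp\min\{1,Tn^{-3/2}\}$. Balancing $T^2n^{-3/2}$ against $kn$ gives $k^{3/5}T^{4/5}$.

### 3.1 Algorithm

Optimism alone is not enough here, because alternating between two equally good improving arms can cause linear regret. Our algorithm is optimistic, but it limits how many arms may reach each depth. When a limit is exceeded, most of the arms involved are nearly optimal, so it commits to one of them at random.

Write $M=M(\mathcal F)$ and $\epsilon=2M/T$. If $M=0$, all curves in $\mathcal F$ have the same average and any single arm is optimal, so assume $M>0$. The *stages* are the integers $\ell$ from $\ell_{\min}=-\lceil\log_2T\rceil$ to $\ell_{\max}=\lfloor\log_4k\rfloor$. Set
$$\delta_\ell=\min\{1,2^\ell\},\qquad j_\ell=k\min\{1,2^{-\ell}\},\qquad w_\ell=\epsilon/\delta_\ell,$$
$$t_\ell=\max\{t\in\{0,\dots,T\}:\ tw_\ell+S(t)\le M/j_\ell\}.$$
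Lemma B.2 provides an estimate $\hat\mu_{i,\ell}$ of $\mu(f_i)$ from the first $t_\ell$ pulls of arm $i$, with error of order $w_\ell$.

> **Algorithm 1: Funnel**
>
> 1. Put every arm $i$ in stage $\ell_i=\ell_{\min}$. Set $C_\ell=\emptyset$ for all $\ell$.
> 2. Select an arm $i$ maximizing $\hat\mu_{i,\ell_i}+4w_{\ell_i}$. Let $\ell=\ell_i$ and add $i$ to $C_\ell$.
> 3. If $\ell\ge0$ and $|C_\ell|>k4^{-\ell-1}$, draw $c$ uniformly from $C_\ell$ and pull $c$ until time $T$.
> 4. Otherwise, pull $i$ until it has $t_{\ell+1}$ pulls, set $\ell_i=\ell+1$, and return to step 2.

### 3.2 Matching Regret Bounds

**Theorem 3.3 (Upper Bound).** For every convex class $\mathcal F$, Funnel has regret at most $51\,M(\mathcal F)$.

*Proof Sketch.* The definition of $M$ forces the affordable depth $t_\ell$ to give accuracy $w_\ell$, with error probability decaying geometrically in $|\ell|$. The limits on $|C_\ell|$ make the costs of the stages summable. The estimation errors decay quickly enough that even their average over the adaptively chosen set $C_\ell$ is $O(\epsilon)$. The full proof is in Appendix B.1. ∎

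**Theorem 3.4 (Lower Bound).** For every convex class $\mathcal F$, $\mathrm{Reg}(\mathcal F)\ge M(\mathcal F)/144$.

*Proof Sketch.* Convexity lets us combine the pair of curves that is hardest to distinguish with the curve of largest sunk cost. This gives three curves $f,h,g$ with increasing averages. An algorithm facing $h$ and $k-1$ copies of $f$ must either explore many copies or risk that one of them is really $g$. The full proof is in Appendix B.2. ∎

### 3.3 Conditions for Sublinear Regret

**Corollary 3.5.** Let $\mathcal F$ be a class of curves with values in $[0,1]$. Suppose that $\mathcal F$ is a convex class or that $\sigma=0$. For $\eta\in(0,1)$, let
$$\Psi(\eta)=\sup_{1\le j\le k}\ \omega_{\lceil\eta T/j\rceil}\big(\sigma\sqrt{\log(ek/j)}\big).$$
Then
$$\frac{\eta\,\Psi(\eta)}{144}\le\frac{\mathrm{Reg}(\mathcal F)}T\le102\,\big(\eta+\Psi(\eta)\big).$$
Consequently, when $\mathcal F$, $k$ and $\sigma$ vary with $T$, regret $o(T)$ is achievable if and only if $\Psi(\eta)\to0$ for every fixed $\eta$.

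Without noise, the condition says that any two curves of the class that agree for $t<\eta T/k$ must have averages that differ by $o(1)$.

The theorems also reduce the computation of rates to short calculations.

**Corollary 3.6.** Let $\sigma=1$ and $k\le T$. Consider all $[0,1]$-valued curves that satisfy one of the following restrictions for $t\ge1$. The minimax regret has the stated order, with constants depending only on $d$ or $\gamma$.

| Restriction | Minimax regret |
|---|---|
| $f$ is a polynomial of degree at most $d$, where $d\ge1$ | $\min\{T,\ k^{\frac{2d+1}{2d+3}}T^{\frac{2d+2}{2d+3}}\}$ |
| $f(t)=a-bt^{-\gamma}$ for some $a,b$, where $0<\gamma<\frac12$ | $k^{\frac1{3-2\gamma}}T^{\frac{2-2\gamma}{3-2\gamma}}$ |
| $f(t+1)-f(t)\le t^{-1-\gamma}$, where $0<\gamma<1$ | $\sqrt{kT}+k^\gamma T^{1-\gamma}$ |

Both corollaries are proved in Appendix B.3.

## 4 Achieving Every Feasible Competitive Ratio

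We now allow arbitrary curves and ask for guarantees that depend on the curve of the best arm. Such guarantees can conflict, since a search suited to one curve may use up the time needed for another.

**Definition 4.1 (Separation and detection times).** For a nonzero curve $g$, let
$$\tau_{\rm sep}(g)=\min\{t\in[T]:kt\,g(t)\ge Tg(T)\},\qquad\tau_{\rm det}(g)=\min\{t\in[T]:t\,g(t)^2\ge\sigma^2\}.$$
If the second set is empty, put $\tau_{\rm det}(g)=T$. Note that $\tau_{\rm sep}(g)\ge T/k$.

**Definition 4.2 (Profiles).** A *profile* $p$ assigns a number in $[0,1]$ to each nonzero curve. An algorithm *achieves* $p$ if $\mathbb E[\mathrm{ALG}]\ge p(g)\,\mathrm{OPT}$ whenever $g$ is the curve of a best arm. Let $P(t)=\sup\{p(g):\tau_{\rm det}(g)\ge t\}$, with $\sup\emptyset=0$. The profile is *$C$-feasible* if
$$\text{(i)}\quad p(g)\,\tau_{\rm sep}(g)\le\frac{CT}k\ \text{ for all }g,\qquad\qquad\text{(ii)}\quad\sum_{t=1}^TP(t)\le\frac{CT}k.$$

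Condition (i) constrains each curve separately. Condition (ii) is a budget shared by all curves.

### 4.1 Algorithm Family

Let $\kappa=2^{-18}$; we have not optimized constants. A *schedule* is a sequence of integers $b_1\ge\dots\ge b_k\ge0$ with $\sum_rb_r\le\kappa T$. For each rank $r$ with $b_r\ge1$, let $u_r$ be the smallest power of two that is at least $1024\,b_r$, and set
$$H_r=\kappa T/r\ \ge b_r,\qquad\phi_r=\frac{\sigma}{4\sqrt{b_r}}.$$

An arm of rank $r$ is evaluated at its *checkpoints* $n=u_r,2u_r,4u_r,\dots$. Let $A_n$ be the average of its observations numbered $n/2+1,\dots,n$. Its optimistic slope score is
$$J_n=\frac{H_r}n\Big(A_n-A_{n/2}+\frac{10\sigma\sqrt{H_r}}n\Big)\quad\text{if }n\le H_r,$$
and $J_n=0$ otherwise. Its *index* is $I_n=\max\{A_n,J_n\}$ if $A_n\ge\phi_r$, and $I_n=-\infty$ otherwise. An arm thus earns further pulls by its level or by its slope, provided that it stays above a noise floor.

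> **Algorithm 2: Level–Slope Search, $\mathrm{LSS}_b$**
>
> 1. With probability $1/2$, pull one uniformly random arm $T$ times and stop.
> 2. Give each arm an independent uniform rank $r\in[k]$. Its initial index is $+\infty$ if $b_r\ge1$ and $-\infty$ otherwise.
> 3. Until time $T$, select an arm of largest index, play its next *block*, and update its index. The first block has $u_r$ pulls, and each later block doubles the arm's pull count. If all indices are $-\infty$, play arbitrarily.

### 4.2 Competitive Ratio Guarantees

**Theorem 4.3 (Upper Bound).** Let $p$ be 1-feasible, and set $b_r=|\{t\in[T]:\kappa kP(t)\ge r\}|$. Then $b$ is a schedule, and $\mathrm{LSS}_b$ achieves $2^{-24}p$.

*Proof Sketch.* Let $g$ be the best curve and let $\theta=g(\tau_{\rm sep}(g))/8$. If the best arm draws a small rank, its index stays above $\theta$ with constant probability. Few pulls have index above $\theta$ but mean reward below $\theta/2$. So either the other arms fill half the horizon and earn $\Omega(T\theta)$, or they leave half the horizon to the best arm. The full proof is in Appendix C.1. ∎

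**Theorem 4.4 (Lower Bound).** Every profile achieved by some algorithm is 80-feasible.

*Proof Sketch.* Condition (i) follows by hiding $g$ among truncated copies of itself, as in [BR25]. For (ii), we run the algorithm on arms that are all zero. A maximal inequality charges its chances of finding all the different curves to the $T$ pulls of this one run. The full proof is in Appendix C.2. ∎

Together, the theorems show that the family is complete. If any algorithm achieves $p$, then some $\mathrm{LSS}_b$ achieves a universal constant times $p$.

### 4.3 Concavity, Noise and Adaptation

Following [BGRS25], a curve satisfies $\mathrm{LE}(\beta)$, for $\beta\in(0,1]$, if $g(t)\ge g(T)(t/T)^\beta$ for all $t$.

**Corollary 4.5.** Let $\mathcal G$ be any nonempty set of nonzero curves. The optimal competitive ratio on instances with a best arm in $\mathcal G$ is
$$\Theta\Big(\frac kT\max_{g\in\mathcal G}\max\{\tau_{\rm sep}(g),\tau_{\rm det}(g)\}\Big).$$
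If $\mathcal G$ consists of the $\mathrm{LE}(\beta)$ curves with $g(T)\ge m>0$, this is (1). All constants are universal.

For example, when $T\ge\sqrt k$, a ratio of $O(\sqrt k)$ survives noise exactly when $m^2T=\Omega(\sigma^2k^{3/2})$.

**Corollary 4.6.** There is a schedule, depending only on $k$, $T$ and $\sigma$, whose ratio is
$$O\Big(\frac kT\big(\tau_{\rm sep}(g)+\tau_{\rm det}(g)\log k\big)\Big)$$
simultaneously for every best curve $g$. Conversely, if $\sigma>0$ and $T\ge k$, then for every algorithm there is a linear best curve $g$ on which its ratio is $\Omega(\log k)$ times the optimal ratio for known $g$.

Adaptation therefore costs only a constant factor once $\tau_{\rm det}\log k\le\tau_{\rm sep}$. In general, however, the logarithm that [BR25] paid for an unknown scale, and that [Li26] removed in the noiseless model, is necessary under stochastic noise. Both corollaries are proved in Appendix C.3.

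## 5 Conclusion

We have determined, up to universal constants, the minimax regret of every convex class of improving arms and the set of achievable competitive profiles. Our regret algorithm needs to know the class, and both algorithms need the horizon and the noise level. Adapting to these, and characterizing the regret of non-convex classes under noise, remain open.

## A Additional Related Work

*Improving (Rising) Bandits.* Deterministic algorithms have ratio $\Theta(k)$ on long horizons [Pat+23]. The regret bounds of [Met+22, FMT24] depend on the cumulative increments of the instance. Their algorithm is not given a class, so those bounds complement ours. The role of sunk reward was observed for linear curves in [AM25]. The works [CGP20, Mus+24] study power laws and decaying increments with the goal of selecting a final arm.

When $\sigma=0$, the profile $T/(k\tau_{\rm sep}(g))$ is 1-feasible, so Theorem 4.3 recovers the known-horizon adaptation result of [Li26]. From that work we take the random priorities, the idea of charging exploration to an arm's total increase, and the two-case form of the analysis. The noise floor, the control of noisy slopes and the budget condition (ii) are what we add.

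*Estimation and Search.* The estimator in Lemma B.2 is that of [Don94]; we include a proof for completeness. The confidence levels in Funnel's negative stages follow MOSS [AB09]. Its shrinking capacities are related to median elimination [EMM02] and successive halving [JT16], although Funnel commits on overflow instead of eliminating arms. Spreading a budget across depths at logarithmic cost goes back to universal restart strategies [LSZ93] and underlies Hyperband [Li+18].

## B Full Proofs for Optimal Regret

Let $L_f(n)=n\mu(f)-F(n)=S_f(n)-\frac nTS_f(T)$. Since $\sum_iN_i=T$,
$$\mathrm{OPT}-\mathrm{ALG}=\sum_i\big(N_i\Delta_i+L_{f_i}(N_i)\big).\tag{3}$$

**Lemma B.1 (Sunk cost).** For every curve $f$ and $0\le n\le T$,
$$0\le L_f(n)\le S_f(n),\qquad L_f(T-n)\le\tfrac nTS_f(T)\le S_f(n).$$
If $n\le T/2$, then also $L_f(n)\ge S_f(n)/3$.

*Proof.* By (2), $L_f(n)\ge0$, which is the inequality $\frac nTS_f(T)\le S_f(n)$. The other displayed bounds hold because $S_f$ is nonnegative and nondecreasing.

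By concavity, $(f(T)-f(t))/(T-t)$ is nonincreasing in $t<T$. Hence its weighted average $S_f(n)/\sum_{t=1}^n(T-t)$ is nonincreasing in $n$. Comparing $1\le n\le T/2$ with $T$ gives
$$\frac nTS_f(T)\le\frac{T-1}{2T-n-1}S_f(n)\le\frac23S_f(n).\qquad∎$$

### B.1 Upper Bound

The depths $t_\ell$ are nondecreasing in $\ell$ and satisfy $t_\ell\le\delta_\ell T/(2j_\ell)$. In particular, $t_\ell\le T/2$ and $t_{\ell_{\min}}=0$.

**Lemma B.2 (Forecasts).** For each stage $\ell$, there is an estimator $\hat\mu_{i,\ell}$, based on the first $t_\ell$ observations of arm $i$, such that for every $f_i\in\mathcal F$,
$$O_{i,\ell}:=\big(|\hat\mu_{i,\ell}-\mu(f_i)|-4w_\ell\big)_+\quad\text{satisfies}\quad\mathbb E\,O_{i,\ell}\le16^{-|\ell|}w_\ell/50.$$

*Proof.* Put $n=t_\ell+1$, $w=w_\ell$, $\Lambda=\log\frac{ek}{j_\ell\delta_\ell}=1+|\ell|\log2$ and $\rho=\sigma\sqrt\Lambda$. We have $\delta_\ell Tw=2M$, and maximality of $t_\ell$ gives $j_\ell(nw+S(n))>M$. If $\omega_n(\rho)>w$, then both terms in Definition 3.2 would exceed $M$. Hence $\omega_n(\rho)\le w$.

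If $\sigma=0$, return $\mu(f)$ for any $f\in\mathcal F$ that matches the observations. The error is at most $w$.

Suppose $\sigma>0$. The set $\mathcal D=\mathcal F-\mathcal F$ is compact and convex. For $u\in\mathbb R^{n-1}$, write $\langle u,d\rangle=\sum_{t=1}^{n-1}u_td(t)$, and extend $\mu$ linearly to $\mathcal D$. The minimax theorem gives
$$\omega_n(\rho)=\max_{d\in\mathcal D}\inf_u\big[\mu(d)-\langle u,d\rangle+\rho\|u\|_2\big]=\inf_u\big[B(u)+\rho\|u\|_2\big],$$
where $B(u)=\max_{d\in\mathcal D}(\mu(d)-\langle u,d\rangle)\ge0$. The last infimum is attained because $\rho>0$. A minimizer satisfies $B(u)\le w$ and $\|u\|_2\le w/\rho$.

The quantity $B(u)$ is the oscillation of $\mu(f)-\langle u,f\rangle$ over $\mathcal F$. So for a suitable constant $c_0$, the estimator $c_0+\langle u,Y_i\rangle$ has bias at most $w$ throughout $\mathcal F$. Its centered part is sub-Gaussian with parameter $\sigma\|u\|_2\le w/\sqrt\Lambda$. Therefore
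$$\mathbb E\,O_{i,\ell}\le2w\int_3^\infty e^{-\Lambda x^2/2}\,dx\le we^{-4\Lambda}\le16^{-|\ell|}w/50.\qquad∎$$

*Proof of Theorem 3.3.* **Budget.** At most $k4^{-\ell}$ arms enter each stage $\ell\ge1$. Since $k4^{-\ell_{\max}-1}<1$, the algorithm eventually commits. Let $\ell_i$ be the stage of arm $i$ at that moment, and let $n_i=t_{\ell_i}$. Then
$$\sum_i\big(n_iw_{\ell_i}+S(n_i)\big)\le\sum_i\frac M{j_{\ell_i}}\le M\Big(1+\sum_{\ell\ge1}4^{-\ell}2^\ell\Big)=2M.\tag{4}$$
As $w_\ell\ge2M/T$, we get $\sum_in_i\le T$. So the exploration fits within the horizon.

We have $N_i=n_i$ for $i\ne c$ and $N_c=T-\sum_{i\ne c}n_i$. Lemma B.1 gives
$$L_{f_c}(N_c)\le\sum_{i\ne c}\frac{n_i}TS_{f_c}(T)\le\sum_{i\ne c}S(n_i).$$
By (3),
$$\mathrm{OPT}-\mathrm{ALG}\le T\Delta_c+\sum_i\big(n_i\Delta_i+2S(n_i)\big).\tag{5}$$

**Optimism.** Fix a best arm $i^*$ and let $X=\sum_\ell O_{i^*,\ell}$. Since $w_\ell\le2^{|\ell|}\epsilon$ and $\sum_{\ell\in\mathbb Z}8^{-|\ell|}=9/7$, we have $\mathbb EX\le\epsilon/4$. The score of $i^*$ in step 2 is always at least $\mu^*-X$. The score of arm $i$ in stage $\ell$ is at most $\mu(f_i)+8w_\ell+O_{i,\ell}$. Hence
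$$i\in C_\ell\quad\Longrightarrow\quad\Delta_i\le X+8w_\ell+O_{i,\ell}.\tag{6}$$

**Exploration.** If $n_i>0$, then $i\in C_{\ell_i-1}$. Using (4), (6) and $w_{\ell-1}\le2w_\ell$,
$$\sum_i\big(n_i\Delta_i+2S(n_i)\big)\le TX+32M+\sum_i\sum_{\ell<\ell_{\max}}t_{\ell+1}O_{i,\ell}.$$
Moreover, $t_{\ell+1}w_\ell\le2M/j_{\ell+1}\le4\cdot2^{|\ell|}M/k$. The double sum therefore has expectation at most $\frac4{50}\cdot\frac97M\le M$.

**Commitment.** The arm $c$ is uniform in a set $C_\ell$ with $\ell\ge0$ and $|C_\ell|>k4^{-\ell-1}$, and $w_\ell=\epsilon$ for such $\ell$. Average (6) over this set, and bound its error term by the sum over all arms and all nonnegative stages:
$$\mathbb E\Delta_c\le\mathbb EX+8\epsilon+\sum_{\ell\ge0}\frac{4^{\ell+1}}k\sum_i\mathbb E\,O_{i,\ell}\le\frac\epsilon4+8\epsilon+\frac\epsilon2.$$
Substituting into (5), the regret is at most $9T\epsilon+33M=51M$. ∎

### B.2 Lower Bound

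*Proof of Theorem 3.4.* Fix $n,j,\delta$. Let $\Lambda=\log\frac{ek}{j\delta}$, $\omega=\omega_n(\sigma\sqrt\Lambda)$ and
$$R=\min\{\delta T\omega,\ j(n\omega+S(n))\}.$$
Suppose for a contradiction that $R>0$ and that some algorithm has regret at most $R/144$ on every instance from $\mathcal F$.

Let $(f_0,g_0)$ attain $\omega$, and let $h_0$ attain $S(n)$. Define
$$f=\frac{f_0+h_0}2,\qquad h=f+\frac{g_0-f_0}6,\qquad g=f+\frac{g_0-f_0}3.$$
All three are convex combinations of $f_0,g_0,h_0$, so they lie in $\mathcal F$. They satisfy $\mu(g)-\mu(h)=\mu(h)-\mu(f)=\omega/6$ and $S_f(n)\ge S(n)/2$. Let
$$E_i=\{N_i\ge\min(n,\lfloor T/2\rfloor+1)\}.$$

Let $\mathbb P_0$ be the law when arm 1 has curve $h$ and all other arms have curve $f$. Suppose that $E_i$ occurs for some $i\ge2$. There are two cases.

- If $n\le N_i\le T/2$, then by Lemma B.1 the $i$-th term of (3) is at least $(n\omega+S(n))/6\ge R/(6j)$.
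- If $N_i>T/2$, that term is at least $T\omega/12\ge R/(12\delta)$.

All terms of (3) are nonnegative, so $\sum_{i\ge2}\mathbb P_0(E_i)\le(6j+12\delta)/144\le j/8$. Hence some $i\ge2$ has $x:=\mathbb P_0(E_i)\le j/(4k)$.

Let $\mathbb P_1$ be the law when the curve of this arm is replaced by $g$. Outside $E_i$, at least $T/2$ pulls go to arms with gap at least $\omega/6$, which costs at least $R/(12\delta)$. Thus $y:=\mathbb P_1(E_i^c)\le\delta/12$.

By Fact 2.3, $E_i$ depends on row $i$ only through its first $n-1$ entries. On these entries, the squared distance between $f$ and $g$ is at most $\sigma^2\Lambda/9$. If $\sigma=0$, this gives $x+y=1$, a contradiction. If $\sigma>0$, data processing for the sum of the two Kullback–Leibler divergences gives
$$\frac\Lambda9\ge(1-x-y)\log\frac{(1-x)(1-y)}{xy}\ge\frac23\log\frac{32k}{j\delta}\ge\frac23\Lambda,$$
again a contradiction. Taking the supremum over $n,j,\delta$ completes the proof. ∎

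### B.3 Consequences

*Proof of Corollary 3.5.* First let $\mathcal F$ be a convex class. Taking $\delta=1$ and $n=\lceil\eta T/j\rceil$ shows that $M\ge\eta T\Psi(\eta)$.

Conversely, fix $n,j,\delta$. If $jn\le\eta T$, the second term in Definition 3.2 is at most $2\eta T$. Otherwise $n\ge\lceil\eta T/j\rceil$. Convexity gives $\delta\,\omega_n(\rho)\le\omega_n(\delta\rho)$, and $\delta^2\log\frac{ek}{j\delta}\le\log\frac{ek}j$. Since $\omega_n$ is nonincreasing in $n$, the first term is then at most $T\Psi(\eta)$. Theorems 3.3 and 3.4 give the stated bounds.

Now let $\sigma=0$ and let $\mathcal F$ be arbitrary. Then $\Psi(\eta)=\omega_n(0)$ with $n=\lceil\eta T/k\rceil$. For the upper bound, pull every arm $n-1$ times, fit a matching curve from $\mathcal F$ to each, and commit to the arm with the largest fitted average. The regret is at most $\eta T+2T\Psi(\eta)$.

For the lower bound, take $f,g\in\mathcal F$ that agree for $t<n$, with $\Delta=\mu(g)-\mu(f)>0$. Give $g$ to a uniformly random arm and $f$ to the rest. Fix the algorithm's coins. In its run on $k$ copies of $f$, mark the first $\lfloor k/2\rfloor$ arms to reach $n$ pulls, or all such arms if there are fewer.

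With probability at least $1/2$, the arm with curve $g$ is unmarked. Then it either never reaches $n$ pulls, or does so only after $\lfloor k/2\rfloor$ other arms have. The other arms therefore receive at least $\min\{T-n+1,\lfloor k/2\rfloor n\}\ge\eta T/3$ pulls. By (3), the expected regret is at least $\eta T\Delta/6$. Now take the supremum over $f,g$. ∎

*Proof of Corollary 3.6.* All three classes are convex and compact. Write $\rho=\sqrt{\log(ek/(j\delta))}\ge1$. A minimum is at most any weighted geometric mean, and any positive power of $j\delta/k$ absorbs $\rho$. So for fixed $x,y>0$ and any $A>0$,
$$\min\{\delta TA\rho n^{-x},\,jn^y\}\lesssim(TA)^{\frac y{x+y}}k^{\frac x{x+y}},\qquad\min\{\delta T,jn\}\,\rho n^{-1/2}\lesssim\sqrt{kT}.\tag{7}$$
All lower bounds below use $j=k$ and $\delta=1$.

*Polynomials.* Expand the difference of two curves in the basis $(t/n)^s$, $0\le s\le d$. As $n$ grows, the Gram matrix of this basis on $\{1,\dots,n-1\}$, divided by $n$, tends to a positive definite matrix. So for large $n$, a difference of norm at most $\rho$ has coefficients $O(\rho/\sqrt n)$. This gives $\omega_n(\rho)\lesssim\rho T^dn^{-d-1/2}$, a bound that is trivial for bounded $n$. Since $n\omega+S(n)\le2n$ and $M\le T$, (7) gives the upper bound.

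For the lower bound, take the curves $t/T$ and $t/T-(\lambda/d)(t/T)^d$ with $\lambda=\min\{1,T^dn^{-d-1/2}\}$. They show that $\omega_n(1)\gtrsim\lambda$ and $S(n)\ge n/4$. Choose $n=\lceil(T^{d+1}/k)^{2/(2d+3)}\rceil$.

*Power laws.* Since $\gamma<1/2$, the same Gram argument applies to the basis $1,(t/n)^{-\gamma}$. It gives $\omega_n(\rho)\lesssim\rho/\sqrt n$. The bound $0\le b(1-T^{-\gamma})\le1$ gives $S(n)\lesssim n^{1-\gamma}$. Now (7) yields the stated rate plus $\sqrt{kT}$, and the stated rate is the larger term.

Constant curves show that $\omega_n(1)\ge n^{-1/2}$, and the curve $1-t^{-\gamma}/2$ shows that $S(n)\gtrsim n^{1-\gamma}$. Choose $n=\lceil(T/k)^{2/(3-2\gamma)}\rceil$.

*Decaying increments.* Here $f(T)-f(t)\lesssim t^{-\gamma}$, so $S(n)\lesssim n^{1-\gamma}$. For $n\ge2$, Lemma B.1 shows that $\mu(f)$ is within $O(n^{-\gamma})$ of $F(n-1)/(n-1)$. Hence $\omega_n(\rho)\lesssim\rho n^{-1/2}+n^{-\gamma}$. The upper bound follows from (7) and $\min\{T,kn\}n^{-\gamma}\le k^\gamma T^{1-\gamma}$.

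For the lower bound, let $n=\lfloor T/k\rfloor$, so that $M\ge T\omega_n(1)/2$. Constant curves give $\omega_n(1)\ge n^{-1/2}$. The curves $\min\{t,n\}/(4n^{1+\gamma})$ and $\min\{t,2n\}/(4n^{1+\gamma})$ give $\omega_n(1)\ge n^{-\gamma}/16$. ∎

## C Full Proofs for Competitive Ratios

### C.1 Upper Bound

For the analysis, extend each curve as a constant beyond $T$, and extend the table with further independent noise. All indices are then defined at all checkpoints, whether or not the algorithm reaches them.

For a given arm, write $a_n=\mathbb EA_n$, $D_n=A_n-A_{n/2}$ and $d_n=a_n-a_{n/2}\ge0$. Then $\mathrm{Var}(A_n)\le2\sigma^2/n$ and $\mathrm{Var}(D_n)\le6\sigma^2/n$. When $\sigma=0$, all the noise events below are empty.

**Lemma C.1 (The best arm keeps a high index).** Suppose an arm has nonzero curve $g$ and rank $r$, with $b_r\ge\tau_{\rm det}(g)$ and $H_r\ge\tau_{\rm sep}(g)$. Let $v=g(\tau_{\rm sep}(g))$. With probability at least $3/4$, $I_n\ge v/8$ at every checkpoint.

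*Proof.* Consider the event that $|A_n-a_n|\le\phi_r$ at all checkpoints, and that $|D_n-d_n|\le10\sigma\sqrt{H_r}/n$ at all checkpoints $n\le H_r$. By Chebyshev's inequality, summing over checkpoints, it fails with probability at most
$$\sum_n\frac{32b_r}n+\sum_{n\le H_r}\frac{6n}{100H_r}\le\frac1{16}+\frac{12}{100}<\frac14.$$

Assume the event holds. Since $\tau_{\rm det}(g)\le b_r<T$, every checkpoint has $g(n)\ge g(b_r)\ge4\phi_r$. Concavity gives $a_n\ge\frac34g(n)$. Thus $A_n\ge g(n)/2\ge\phi_r$, so $I_n=\max\{A_n,J_n\}$.

If $g(n)\ge v/2$, then $A_n\ge v/4$. Otherwise $n<\tau_{\rm sep}(g)\le H_r$, and by concavity every increment of $g$ up to $n$ is at least $v/(2H_r)$. The midpoints of the windows defining $a_n$ and $a_{n/2}$ are $3n/8$ apart. Hence
$$J_n\ge\frac{H_r}nd_n\ge\frac{H_r}n\cdot\frac{3n}8\cdot\frac v{2H_r}>\frac v8.\qquad∎$$

**Lemma C.2 (Few pulls are wasted).** Fix $\theta>0$. Let $W$ be the sum, over all arms whose rank $r$ has $b_r\ge1$, of
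$$u_r+\sum_{\text{checkpoints }n}n\,\mathbf 1\{a_n<\theta/2,\ I_n\ge\theta\}.$$
On every instance, $\mathbb EW\le T/100$.

*Proof.* Ranks are uniform. So if some contribution has conditional expectation at most $x_r$ for any arm of rank $r$, its expected total over the $k$ arms is at most $\sum_rx_r$. In particular, the terms $u_r\le2048b_r$ contribute at most $2048\kappa T$.

Every counted checkpoint is of at least one of the following three types.

*(a) False level: $a_n<\theta/2$ and $A_n\ge\max\{\theta,\phi_r\}$.* Then $A_n-a_n>\phi_r/2$, which has probability at most $e^{-n/(256b_r)}$. Since $u_r\ge1024b_r$ and $xe^{-x}$ decreases for $x\ge1$,
$$\sum_nne^{-n/(256b_r)}\le256b_r\sum_{s\ge2}2^se^{-2^s}\le20b_r.$$
The total contribution is at most $20\kappa T$.

*(b) True slope: $a_n<\theta/2$ and $H_rd_n/n\ge\theta/2$.* For a fixed arm and a fixed power of two $n$, this requires $r\le2\kappa Td_n/(n\theta)$. That has probability at most $2\kappa Td_n/(kn\theta)$. The sum of $d_n$ over powers of two $n\ge4$ with $a_n<\theta/2$ telescopes to at most $\theta/2$. Each arm therefore contributes at most $\kappa T/k$, and the total is at most $\kappa T$.

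*(c) False slope: $\phi_r<\theta$, $n\le H_r$ and $J_n-H_rd_n/n\ge\theta/2$.* This covers what remains, because a counted checkpoint not of type (a) has $\phi_r\le A_n<\theta\le J_n$.

Type (c) is impossible if $\sigma=0$, so let $\bar r=16\kappa T\theta^2/\sigma^2$. Since $b_r\le H_r$, the condition $\phi_r<\theta$ implies $r<\bar r$. For $n\le H_r$,
$$\mathbb E\Big(J_n-\frac{H_rd_n}n\Big)^2\le\frac{H_r^2}{n^2}\Big(\frac{6\sigma^2}n+\frac{100\sigma^2H_r}{n^2}\Big)\le\frac{106\,\sigma^2H_r^3}{n^4}.$$
By Markov's inequality, type (c) has probability at most $\min\{1,(y_r/n)^4\}$, where
$$y_r=5\Big(\frac{\sigma^2H_r^3}{\theta^2}\Big)^{1/4}=\frac{10\kappa T}r\Big(\frac r{\bar r}\Big)^{1/4}.$$
Summing $n\min\{1,(y_r/n)^4\}$ over powers of two gives at most $4y_r$. Since $\sum_{r<\bar r}r^{-3/4}\le4\bar r^{1/4}$, the total is at most $160\kappa T$.

Altogether, $\mathbb EW\le2229\,\kappa T\le T/100$. ∎

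*Proof of Theorem 4.3.* The sequence $b$ is nonincreasing, and (ii) gives $\sum_rb_r\le\kappa k\sum_tP(t)\le\kappa T$. So $b$ is a schedule.

Let the best arm $i^*$ have curve $g$, with $p(g)>0$. Put $v=g(\tau_{\rm sep}(g))$ and $\theta=v/8$. By Definition 4.1 and (i),
$$Tv\ge\frac T{k\tau_{\rm sep}(g)}\,Tg(T)\ge p(g)\,\mathrm{OPT}.\tag{8}$$
Every rank $r\le\kappa kp(g)$ satisfies the hypotheses of Lemma C.1. Indeed, $P(t)\ge p(g)$ for all $t\le\tau_{\rm det}(g)$, so $b_r\ge\tau_{\rm det}(g)$. Also $H_r\ge T/(kp(g))\ge\tau_{\rm sep}(g)$.

Condition on the algorithm reaching step 2. Call a block *eligible* if all indices of its arm before that block, including the initial one, are at least $\theta$. If only eligible blocks have been played so far, an arm's next block is eligible exactly when its current index is at least $\theta$. By induction, the algorithm plays only eligible blocks for as long as any remain.

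At most $W$ pulls in eligible blocks have mean below $\theta/2$, because every pull after checkpoint $n$ has mean at least $a_n$. Let $Q$ be the total length of the eligible blocks of arms other than $i^*$. It is independent of the rank and the noise of $i^*$.

*Case 1: $\mathbb P(Q\ge T/2)\ge1/2$.* By Lemma C.2 and Markov's inequality, with probability at least $\frac12-\frac1{25}>\frac25$ we have both $Q\ge T/2$ and $W\le T/4$. On this event, $\mathrm{ALG}\ge(T/4)(\theta/2)=Tv/64$. Removing the conditioning and using (8), we get $\mathbb E[\mathrm{ALG}]\ge p(g)\,\mathrm{OPT}/320$.

*Case 2: $\mathbb P(Q<T/2)>1/2$.* By independence and Lemma C.1, with probability at least $\frac38\lfloor\kappa kp(g)\rfloor/k$ we have $Q<T/2$ and every block of $i^*$ is eligible. Then $i^*$ receives more than $T/2$ pulls, and (2) gives $\mathrm{ALG}\ge\mathrm{OPT}/8$. The random arm of step 1 earns at least $\mathrm{OPT}/k$ in expectation. Therefore
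$$\mathbb E[\mathrm{ALG}]\ge\frac{\mathrm{OPT}}{2k}\Big(1+\frac3{64}\lfloor\kappa kp(g)\rfloor\Big)\ge\frac{3\kappa}{128}\,p(g)\,\mathrm{OPT}\ge2^{-24}p(g)\,\mathrm{OPT}.\qquad∎$$

### C.2 Lower Bound

*Proof of Theorem 4.4.* **Condition (i).** Let $s=\tau_{\rm sep}(g)$ and $f(t)=\min\{g(t),g(s-1)\}$. On $k$ copies of $f$, some arm $i$ has $\mathbb P(N_i\ge s)\le T/(ks)$. Replace its curve by $g$, which makes it a best arm. By Fact 2.3, this probability is unchanged.

If $N_i<s$, then $\mathrm{ALG}\le Tg(s-1)$. Minimality of $s$ gives $g(s-1)\le2Tg(T)/(ks)$, including when $s=1$. By (2), $Tg(T)\le2\,\mathrm{OPT}$. Since $\mathrm{ALG}\le\mathrm{OPT}$ always, it follows that
$$p(g)\le\frac T{ks}+\frac{4T}{ks}=\frac{5T}{ks}.$$
In particular, $P(1)\le5T/k$. If $\sigma=0$, then $P(t)=0$ for $t\ge2$, and (ii) follows as well.

**Condition (ii) for $\sigma>0$.** Let $\mathbb P_0$ be the law when all curves are zero. Let $\mathbb P_{g,i}$ be the law when arm $i$ has curve $g$ and the others are zero.

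Represent the observations of arm $i$ as the unit-time increments of a continuous process $X_i$ on $[0,T]$. Under $\mathbb P_0$, this process is $\sigma$ times a standard Brownian motion. Under $\mathbb P_{g,i}$, it has the additional drift $g(\lceil s\rceil)$ at time $s$. Use the filtration generated by $X_i$, with the algorithm's coins and the other rows included at time zero. By Fact 2.3, $N_i$ is a stopping time. Set
$$Z_i=\max\Big\{N_i,\ \max_{s\le N_i}X_i(s)^2/\sigma^2\Big\}.$$
Doob's $L^2$ inequality and optional stopping give $\mathbb E_0Z_i\le5\,\mathbb E_0N_i$. Hence
$$q(u):=\frac{e^2}k\sum_i\mathbb P_0(Z_i\ge u)\quad\text{satisfies}\quad\sum_{u\ge1}q(u)\le\frac{5e^2T}k\le\frac{37T}k.\tag{9}$$

We claim that for every integer $1\le u<\tau_{\rm det}(g)$,
$$\mathbb P_{g,i}(N_i\ge u)\le e^2\,\mathbb P_0(Z_i\ge u).\tag{10}$$
Let $\zeta$ be the minimum of $u$ and the first time at which $|X_i|$ reaches $\sigma\sqrt u$. Since $g$ is nondecreasing and $g(u)<\sigma/\sqrt u$, summation by parts gives
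$$\int_0^\zeta g(\lceil s\rceil)\,dX_i(s)\le2g(u)\max_{s\le\zeta}|X_i(s)|\le2\sigma^2.$$
The likelihood ratio of $\mathbb P_{g,i}$ to $\mathbb P_0$ at time $\zeta$ is therefore
$$\exp\Big(\frac1{\sigma^2}\int_0^\zeta g(\lceil s\rceil)\,dX_i(s)-\frac1{2\sigma^2}\int_0^\zeta g(\lceil s\rceil)^2\,ds\Big)\le e^2.$$
The event $\{N_i\ge\zeta\}$ is measurable at time $\zeta$, and
$$\{N_i\ge u\}\subseteq\{N_i\ge\zeta\}\subseteq\{Z_i\ge u\}.$$
This proves (10).

Now suppose that $\tau_{\rm det}(g)\ge t\ge2$. Under $\mathbb P_{g,i}$, (2) gives $\mathrm{ALG}\le(N_i/T)\,\mathrm{OPT}$. Hence
$$p(g)\le\frac{\mathbb E_{g,i}N_i}T\le\frac1T\sum_{u=1}^{t-1}\mathbb P_{g,i}(N_i\ge u)+\mathbb P_{g,i}(N_i\ge t-1).$$
Averaging over $i$ and applying (9) and (10) yields $P(t)\le37/k+q(t-1)$. Summing over $t$ gives
$$\sum_{t=1}^TP(t)\le(5+37+37)\frac Tk\le\frac{80T}k.\qquad∎$$

### C.3 Consequences

*Proof of Corollary 4.5.* Let $\tau=\max_{g\in\mathcal G}\max\{\tau_{\rm sep}(g),\tau_{\rm det}(g)\}$, so that $\tau\ge T/k$. The profile equal to $x$ on $\mathcal G$ and zero elsewhere is $C$-feasible exactly when $x\tau\le CT/k$. The first claim follows from Theorems 4.3 and 4.4.

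Among the $\mathrm{LE}(\beta)$ curves with $g(T)\ge m$, both times are maximized by $g(t)=m(t/T)^\beta$. For this curve,
$$\tau_{\rm sep}=\big\lceil Tk^{-1/(1+\beta)}\big\rceil,\qquad\tau_{\rm det}=\min\Big\{T,\ \Big\lceil T\Big(\frac{\sigma^2}{m^2T}\Big)^{1/(1+2\beta)}\Big\rceil\Big\},$$
except that $\tau_{\rm det}=1$ when $\sigma=0$. This gives (1). ∎

*Proof of Corollary 4.6.* Take
$$p(g)=\frac T{2k}\min\Big\{\frac1{\tau_{\rm sep}(g)},\ \frac1{(1+\log k)\,\tau_{\rm det}(g)}\Big\}.$$
Condition (i) holds with $C=1$. We also have $P(t)\le\frac12$ and $P(t)\le T/(2kt(1+\log k))$. Use the first bound for $t\le T/k$ and the second for $t>T/k$. Since $\sum_{T/k<t\le T}1/t\le1+\log k$, condition (ii) holds with $C=1$. Theorem 4.3 gives the upper bound.

For the lower bound, let $s_0=\lceil T/\sqrt k\rceil$, and consider the linear curves $g_s(t)=\sigma s^{-3/2}t$ for $s_0\le s\le T$. They have $\tau_{\rm sep}(g_s)=s_0$ and $\tau_{\rm det}(g_s)=s$. By Corollary 4.5, the optimal ratio for known $g_s$ is $\Theta(ks/T)$.

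Suppose that one algorithm has ratio at most $\lambda ks/T$ for every such $g_s$. It then achieves a profile with $P(s)\ge T/(\lambda ks)$ for $s_0\le s\le T$. Theorem 4.4 gives
$$80\lambda\ge\sum_{s=s_0}^T\frac1s\ge\log\frac T{s_0}\ge\frac12\log k-\log2.$$
Hence $\lambda=\Omega(\log k)$. ∎
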